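# Higher-Order MSL Horn Constraints via Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochems, Jones and Ramsay extended monadic shallow linear (MSL) Horn clauses to higher types, and decided them using two translations and a new form of resolution. We give a short, self-contained proof that provability is decidable for their whole language, with higher-order constructors, higher-order predicates and existentials of all types. The procedure takes sets of predicates as individuals and repairs violated clauses until none remain. One logical relation proves it correct.

The same argument decides entailment under the standard semantics in two cases: when existentials range only over predicates, and when constructors are first-order and existentials range over predicates or individuals. Some restriction is needed because, contrary to the original paper, standard entailment is undecidable in general. Finally, for each $n\ge1$, provability is $n$-EXPTIME-complete when all symbols have order at most $n$.

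## 1 Introduction

A constraint-based program analysis leaves most of its work to a solver. It is therefore useful to know exactly why a class of constraints is decidable, and which of its syntactic restrictions are responsible. In this work we give an elementary explanation for a class designed to describe higher-order programs.

### 1.1 MSL Horn constraints

A first-order Horn clause is MSL if its predicates are unary and its head is $P\,y$ or $P\,(c\,y_1\cdots y_k)$ with distinct variables. Weidenbach [1999] proved this class decidable. It also arose as the class $\mathcal H1$ [Nielson et al. 2002; Goubault-Larrecq 2005].

Jochems, Jones and Ramsay [2023], henceforth JJR, introduced the extension HOMSL($\omega$), in which both constructors and predicates may have higher types. Their proof of decidability first translates away existentials and higher-order predicates. It then introduces nested *automaton clauses*, with their own type system, and an eight-rule rewrite system that is shown to be sound, complete and terminating. A further translation, into the logic of Ong and Wagner [2019], is used to connect proofs with models.

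JJR also give a reduction to model checking of higher-order recursion schemes (HORS). This provides a second route to decidability, which needs the same two initial translations and a decidability theorem for schemes. We know of no other proof.

### 1.2 Contributions of this paper

*I. A direct proof of decidability.* From any set $D$ of HOMSL($\omega$) clauses we compute a finite structure in which a goal holds exactly when it is provable from $D$. Here existential witnesses are required to be values of closed terms (Theorem 3.6). The argument is a routine soundness check and three short lemmas. It uses no translation, normal form or external theorem.

*II. The standard semantics.* For existential-free instances, Theorem 3.6 already decides standard entailment. We extend this to existentials over predicates and, if constructors are first-order, over individuals as well (Theorem 4.1). JJR claim the result without restriction, but that claim is false. With second-order constructors, a single existential over individuals makes standard entailment undecidable (Theorem 4.3).

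*III. Complexity.* For constructors of order $n$ and monadic first-order predicates, JJR leave a gap between $(n-1)$-EXPTIME and $(n+1)$-EXPTIME. We show that provability is $n$-EXPTIME-complete for $n\ge1$, also when predicates have order up to $n$ (Theorem 5.2). The lower bound uses a theorem of Kobayashi and Ong. For existential-free clauses with monadic first-order predicates, we also give direct reductions to and from HORS model checking that do not raise the order.

### 1.3 Wider significance

JJR propose Horn logic as a foundation for higher-order model checking. The present proof supports that view: the decidability of safety checking for schemes follows from it in a few lines. Our procedure tabulates whole function spaces, however, and is not meant to replace their resolution procedure in practice.

### 1.4 Outline

Section 2 recalls the logic, and Section 3 proves decidability. The later sections are not needed for that proof. Section 4 treats the standard semantics, Section 5 treats schemes and complexity, and Section 6 discusses related work.

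## 2 Higher-Order MSL Horn Formulas

The syntax and proof system are those of JJR.

**Definition 2.1 (Types).** *Constructor types* $\gamma$, *predicate types* $\rho$ and *types* $\tau$ are given by
$$\gamma ::= \iota \mid \gamma\to\gamma \qquad\quad \rho ::= o\mid \tau\to\rho \qquad\quad \tau ::= \gamma\mid\rho .$$
The base types $\iota$ and $o$ have order $0$, and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$.

**Definition 2.2 (Terms, goals and clauses).** Fix finite sets $\Sigma$ of constructors $c:\gamma$ and $\Pi$ of predicates $P:\rho$, together called *symbols*. Let $\Pi_1$ be the set of predicates of type $\iota\to o$.

*Terms* are built from symbols and typed variables by well-typed application. An *atom* $A$ is a term of type $o$. *Goals* are given by
$$G,H ::= \mathsf{true}\mid A\mid G\wedge H\mid \exists x{:}\tau.\,G .$$
A *clause* is a closed formula of one of the forms
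$$\forall\bar y.\ H\Rightarrow P\,\bar y \qquad\qquad \forall\bar y.\ H\Rightarrow P\,(c\,\bar y),$$
where the variables $\bar y$ are distinct and the head is an atom. In the second form $P\in\Pi_1$, as in [JJR, §3.1]. An *instance* is a finite set $D$ of clauses together with a closed goal $G$.

### 2.1 Proof system and decision problems

**Definition 2.3 (Proof system).** The relation $D\vdash G$ is generated by the following rules, where $w$ and $\bar u$ are closed terms of the appropriate types.
$$\frac{}{D\vdash\mathsf{true}}\,(\mathsf T)\qquad \frac{D\vdash G\quad D\vdash H}{D\vdash G\wedge H}\,(\mathsf{And})\qquad \frac{D\vdash G[w/x]}{D\vdash\exists x.\,G}\,(\mathsf{Ex})$$
$$\frac{D\vdash H[\bar u/\bar y]}{D\vdash A[\bar u/\bar y]}\,(\mathsf{Res})\quad\text{for }(\forall\bar y.\,H\Rightarrow A)\in D$$

**Definition 2.4 (Structures).** A *structure* $M$ has a nonempty set $M_\iota$ of individuals. We put $M_o=\{0,1\}$ and let $M_{\sigma\to\tau}$ be the set of all functions from $M_\sigma$ to $M_\tau$. The structure assigns a value $a^M\in M_\tau$ to each symbol $a:\tau$.

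We write $[\![t]\!]_{\bar e}$ for the value of a term $t$ when its variables $\bar y$ have the values $\bar e$. An element is *definable* if it is the value $[\![w]\!]$ of a closed term $w$. There are two readings of formulas:

- In the *standard* reading $\models$, quantifiers of type $\tau$ range over $M_\tau$.
- In the reading $\Vdash$, existential quantifiers range over definable elements only, and everything else is unchanged.

We write $D\models G$ if $M\models D$ implies $M\models G$ for every $M$, and likewise $D\Vdash G$.

The two readings coincide on existential-free formulas. *Provability* asks whether $D\vdash G$, and *standard entailment* asks whether $D\models G$. In either reading, satisfiability of $D\wedge\neg G$ is the complement of entailment.

**Lemma 2.5 (Soundness).** *If $D\vdash G$, then $D\Vdash G$ and $D\models G$.*

*Proof.* Fix a reading and a model of $D$, and use induction on the derivation. The rules (T) and (And) are immediate. For (Ex), the definable element $[\![w]\!]$ is a witness. For (Res), instantiate the clause at the values $[\![\bar u]\!]$. ∎

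### 2.2 Stratification by order

The full language is HOMSL($\omega$). In HOMSL($n$), for $n\ge1$, constructors have order at most $n$, and the constructor types of variables and predicate arguments have order below $n$. The fragments MSL($n$) and MSL($\omega$) also require $\Pi=\Pi_1$.

## 3 Finite Structures and the Decision Procedure

Consider the following clauses over $\mathsf z:\iota$, $\mathsf s:\iota\to\iota$ and $\mathsf{twice}:(\iota\to\iota)\to\iota\to\iota$. We omit universal quantifiers and the body $\mathsf{true}$.
$$\mathsf{Even}\ \mathsf z\qquad \mathsf{Even}\ x\Rightarrow\mathsf{Odd}\,(\mathsf s\,x)\qquad \mathsf{Odd}\ x\Rightarrow\mathsf{Even}\,(\mathsf s\,x)$$
$$\mathsf{Even}\,(f\,(f\,x))\Rightarrow\mathsf{Even}\,(\mathsf{twice}\,f\,x)$$

The subject of the last body is headed by a variable, which is the hard case for resolution. But suppose that an individual is just a subset of $\{\mathsf{Even},\mathsf{Odd}\}$, to be read as the predicates that hold of it. Then $f$ has only 256 possible values, and we can try them all. The clauses tell us to interpret $\mathsf z$ as $\{\mathsf{Even}\}$, to let $\mathsf s$ swap the two predicates, and to put $\mathsf{twice}(f)(d)=f(f(d))\cap\{\mathsf{Even}\}$.

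The individual $\{\mathsf{Even},\mathsf{Odd}\}$ is not definable. It would be a spurious witness for the unprovable goal $\exists x.\,\mathsf{Even}\,x\wedge\mathsf{Odd}\,x$, which is why we use $\Vdash$.

### 3.1 Decision procedure

Fix $D$. An *entry* of a structure $M$ is a value $a^M(\bar e)$ of a symbol at a full tuple of arguments, so it is an individual or a truth value.

**Definition 3.1 (Saturation).** Let $M_\iota$ be the powerset of $\Pi_1$. Initially put $P^M(d)=1$ whenever $P\in d\in M_\iota$, and set every other entry to $\emptyset$ or $0$.

While there are a clause $(\forall\bar y.\,H\Rightarrow A)\in D$ and values $\bar e$ for $\bar y$ such that $M\Vdash H(\bar e)$ and $M\nVdash A(\bar e)$, make the following *repair*:

- **(R1)** If $A=P\,\bar y$, set the entry $P^M(\bar e)$ to $1$.
- **(R2)** If $A=P\,(c\,\bar y)$, add $P$ to the entry $c^M(\bar e)$.

Repairs may be made in any order. Definability always refers to the current structure.

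**Lemma 3.2 (Termination).** *Saturation is effective and halts with a structure $M_D$ such that $M_D\Vdash D$. Whether $M_D\Vdash G$ is decidable.*

*Proof.* Every $M_\tau$ is finite. The definable elements are obtained by closing the values of the symbols under application. Only finitely many types occur in this closure, so it is computable. Hence $\Vdash$ is decidable at each stage.

Entries never decrease, so $P\in d$ implies $P^M(d)=1$ throughout. Before a repair the head is false. In (R1) this means $P^M(\bar e)=0$, and in (R2) it implies $P\notin c^M(\bar e)$. Each repair therefore strictly increases one of finitely many entries, each of which has finitely many possible values. When no repair is possible, every clause holds. ∎

### 3.2 Correctness

It remains to see that repairs never make an unprovable goal true. We define a relation $d\lhd t$, to be read as "whatever $d$ asserts is provable of $t$".

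**Definition 3.3 (Justification).** For $d\in M_\tau$ and a closed term $t:\tau$, define $d\lhd t$ by induction on $\tau$:

- At $o$: if $d=1$ then $D\vdash t$.
- At $\iota$: $D\vdash P\,t$ for every $P\in d$.
- At $\sigma\to\tau'$: $d(e)\lhd t\,u$ whenever $e\lhd u$.

Tuples are related componentwise. The structure $M$ is *justified* if $a^M\lhd a$ for every symbol $a$.

The relation $\lhd$ does not depend on the values of the symbols, so it stays fixed during saturation. Unfolding the third case shows that justification is a condition on each entry separately:
$$a^M(\bar e)\lhd a\,\bar u\quad\text{whenever}\quad\bar e\lhd\bar u. \tag{$*$}$$

**Lemma 3.4 (Truth implies provability).** *Let $M$ be justified and let $\bar e\lhd\bar u$. For all terms $t$ and goals $H$ with free variables among $\bar y$:*

1. $[\![t]\!]_{\bar e}\lhd t[\bar u/\bar y]$;
2. *if $M\Vdash H(\bar e)$, then $D\vdash H[\bar u/\bar y]$.*

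*Proof.* Part 1 is an induction on $t$. It holds for variables by hypothesis, for symbols because $M$ is justified, and for applications by the definition of $\lhd$.

Part 2 is an induction on $H$, for all $\bar y,\bar e,\bar u$ at once. For an atom it is part 1 at type $o$. For $\mathsf{true}$ and conjunctions, use (T) and (And).

If $H=\exists x.\,H'$, there is a closed term $w$ with $M\Vdash H'(\bar e,[\![w]\!])$. By part 1, $[\![w]\!]\lhd w$. The induction hypothesis gives $D\vdash H'[\bar u/\bar y,w/x]$, and (Ex) applies. ∎

**Lemma 3.5 (Invariance).** *Every structure reached during saturation is justified.*

*Proof.* We check $(*)$. The values $\emptyset$ and $0$ are related to every closed term of their type. The other initial entries are $P^M(d)=1$ with $P\in d$, and for these $d\lhd u$ gives $D\vdash P\,u$ by definition.

Now suppose that a justified $M$ is repaired for the clause $\forall\bar y.\,H\Rightarrow A$ at $\bar e$. Only one entry changes, and its arguments are $\bar e$. Take any $\bar u$ with $\bar e\lhd\bar u$. Lemma 3.4, applied before the repair, gives $D\vdash H[\bar u/\bar y]$. By (Res), $D\vdash A[\bar u/\bar y]$.

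- In (R1) this says $D\vdash P\,\bar u$, that is, $1\lhd P\,\bar u$.
- In (R2) it says $D\vdash P\,(c\,\bar u)$. Since $c^M(\bar e)\lhd c\,\bar u$ held already, we obtain $c^M(\bar e)\cup\{P\}\lhd c\,\bar u$. ∎

**Theorem 3.6 (Decidability).** *From a finite set $D$ of HOMSL($\omega$) clauses one can compute a structure $M_D$ with $2^{|\Pi_1|}$ individuals such that, for every closed goal $G$,*
$$D\vdash G\iff D\Vdash G\iff M_D\Vdash G .$$
*These conditions are decidable. If $D$ and $G$ are existential-free, they are also equivalent to $D\models G$.*

*Proof.* The first condition implies the second by Lemma 2.5. The second implies the third by Lemma 3.2. The third implies the first by Lemmas 3.5 and 3.4, and it is decidable by Lemma 3.2. Without existentials, the two readings coincide. ∎

*Remark.* Monadicity lets a set of predicates serve as an individual. Shallowness and linearity are used in Lemma 3.5: they ensure that *every* tuple $\bar u$ related to $\bar e$ matches the head of the clause. No function is required to be monotone.

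## 4 From Provability to Standard Entailment

### 4.1 Completeness

Call an instance *tame* if one of the following holds:

- **(a)** Every existential has a predicate type.
- **(b)** Every constructor has order at most 1, and every existential has type $\iota$ or a predicate type.

Case (b) includes all of HOMSL(1).

Call an instance *adequate* if the type of each existential is supplied as follows. A constructor type must have a closed term. For a predicate type $\rho$, the set $D$ must contain a clause $\forall\bar y.\,\mathsf{true}\Rightarrow\mathsf{Univ}_\rho\,\bar y$ with $\mathsf{Univ}_\rho:\rho$. JJR assume this of every type that occurs in the instance.

**Theorem 4.1.** *For tame, adequate instances, $D\models G$ if and only if $D\vdash G$. Standard entailment is decidable for all tame instances.*

*Proof.* One direction is Lemma 2.5. For the other, call an element $e$ *covered* if $e\lhd w$ for some closed term $w$. Lemma 3.4 used the definability of a witness only to conclude that it is covered.

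Suppose, then, that all elements of the existentially quantified types are covered. Run saturation with $\models$ in place of $\Vdash$. The proofs of termination and of Lemmas 3.4 and 3.5 still apply, and give a justified $M$ with $M\models D$. So $D\models G$ implies $M\models G$, and hence $D\vdash G$.

Every element of a predicate type $\rho$ is covered by $\mathsf{Univ}_\rho$, because every closed atom $\mathsf{Univ}_\rho\,\bar u$ is provable. This settles (a).

In the remaining case, (b) holds and some existential has type $\iota$. Take $M_\iota$ to consist of the covered subsets of $\Pi_1$ only, and build the higher types and $\lhd$ over this base. By adequacy, $\emptyset\in M_\iota$. The one new obligation is that (R2) stays within $M_\iota$. Its arguments $\bar e$ are individuals, so $\bar e\lhd\bar u$ for some $\bar u$. The proof of Lemma 3.5 then shows that the new entry is covered by $c\,\bar u$.

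Finally, a tame instance becomes adequate on adding a fresh constant of type $\iota$ and fresh universal predicates with their clauses. This preserves tameness. It also preserves standard entailment, since every model expands to the new symbols. Theorem 3.6 now gives decidability. ∎

### 4.2 Undecidability in general

Theorem 2.4 of JJR asserts completeness without tameness. The following is a counterexample.

**Example 4.2.** Take $\mathsf a:\iota$, $\mathsf f:\iota\to\iota$ and $\mathsf c:(\iota\to\iota)\to\iota$, with
$$D=\{\,P\,\mathsf a,\quad \forall h.\ P\,(h\,\mathsf a)\Rightarrow Q\,(\mathsf c\,h)\,\},\qquad G=\exists z{:}\iota.\ Q\,z .$$
Every structure contains the identity function, and taking it for $h$ shows that $D\models G$. A derivation of $G$ would need $P\,(t\,\mathsf a)$ for a closed term $t$, but $P$ is provable only of $\mathsf a$. So $D\nvdash G$. Every constructor type that occurs is inhabited, and adding fresh universal predicates changes neither conclusion.

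The step that fails in [JJR, Appendix A.1] is the transfer of $D\models G$ to an encoding in which function variables range over terms only. No other effective proof system can be sound and complete with decidable provability, because full function spaces let a clause body test for inequality.

**Theorem 4.3.** *Standard entailment is undecidable for MSL(2), even when $D$ is existential-free and $G$ is $\exists z{:}\iota.\,E\,z$.*

*Proof.* It is undecidable whether two words $w,w'$ are equal in a monoid given by finitely many generators and relations $l_i=r_i$ [Post 1947].

Regard the generators as constructors of type $\iota\to\iota$. For a word $v=f_1\cdots f_k$, write $v\,x$ for $f_1(\cdots(f_k\,x))$. Add constructors $\mathsf a,\mathsf b,\mathsf e:\iota$ and $\mathsf c:(\iota\to\iota)\to\iota\to\iota$. Let $\mathcal E$ consist of the equations
$$l_i\,x=r_i\,x,\qquad \mathsf a=w\,\mathsf e,\qquad \mathsf b=w'\,\mathsf e .$$
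Let $D$ consist of $P\,\mathsf a$, $Q\,\mathsf b$, the clause $\forall x.\,P\,x\wedge Q\,x\Rightarrow E\,x$, and the clauses
$$\forall h\,x.\ P\,(h\,s)\wedge Q\,(h\,t)\Rightarrow E\,(\mathsf c\,h\,x)\qquad\text{for }(s=t)\in\mathcal E .$$
We show that $D\models G$ if and only if $w=w'$ in the monoid.

Suppose that $D$ has a model in which $E$ is empty. Then $P$ and $Q$ are disjoint, so $\mathsf a\ne\mathsf b$. If an equation $s=t$ of $\mathcal E$ failed at some $x$, some function $h$ would send $s$ to $\mathsf a$ and $t$ to $\mathsf b$, and $E$ would be nonempty. Hence $\mathcal E$ holds. Words that are equal in the monoid therefore denote the same function. Since $w\,\mathsf e\ne w'\,\mathsf e$, the words $w$ and $w'$ differ in the monoid.

Conversely, suppose that they differ. Take the monoid as the set of individuals, with the generators acting by left multiplication. Interpret $\mathsf e,\mathsf a,\mathsf b$ as $1,w,w'$ and $\mathsf c$ arbitrarily. Put $P=\{w\}$, $Q=\{w'\}$ and $E=\emptyset$. Since $\mathcal E$ holds and $P$ and $Q$ are disjoint, every clause for $E$ has a false body. So $D$ holds and $G$ fails. ∎

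## 5 Recursion Schemes and Complexity

A *recursion scheme* has terminals $f$ of order at most 1 and nonterminals $F$ of constructor type, including a start symbol $S:\iota$. Each nonterminal has one rule $F\,\bar y\to t$ of type $\iota$. The order of the scheme is the largest order of a nonterminal.

An *alternating trivial automaton* has finitely many states, including an initial state $q_0$. For each state $q$ and terminal $f$ it has a positive Boolean formula $\delta(q,f)$ over pairs $(i,q')$, read as "child $i$ is accepted from $q'$".

Infinite and divergent branches are accepted, so acceptance is a greatest fixed point. Its complement, *rejection*, is the least relation between states and closed terms of type $\iota$ such that:

- **(J1)** $q$ rejects $F\,\bar u$ if $F\,\bar y\to t$ is a rule and $q$ rejects $t[\bar u/\bar y]$.
- **(J2)** $q$ rejects $f\,\bar u$ if the De Morgan dual $\bar\delta(q,f)$ holds when $(i,q')$ is read as "$q'$ rejects $u_i$".

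The *rejection problem*, or cotrivial model checking problem, asks whether $q_0$ rejects $S$.

**Proposition 5.1.** *For $1\le n\le\omega$, provability in existential-free MSL($n$) and the rejection problem for schemes of order at most $n$ are interreducible in polynomial time.*

Both reductions simply transcribe rules. They are given in Appendix A.

Let $\exp_0(m)=m$ and $\exp_{n+1}(m)=2^{\exp_n(m)}$. The size $N$ of an instance includes its signature, with types written in full.

**Theorem 5.2.** *Fix a finite $n\ge1$. Provability is $n$-EXPTIME-complete for instances whose constructors and predicates all have order at most $n$. Hardness holds already for existential-free MSL($n$).*

*Proof.* Call a quantity *$k$-exponential* if it is bounded by $\exp_k$ of a polynomial in $N$. For $k\ge1$, such bounds are closed under products of polynomially many factors. By induction on $k$, if a type $\tau$ of the instance has order $k$, then $|M_\tau|$ is $(k+1)$-exponential.

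The arguments of symbols have order below $n$. Hence the numbers of entries, of repairs and of tuples $\bar e$ to be tested are $n$-exponential. Each definable element is the value of a symbol applied to some initial arguments. So there are $n$-exponentially many definable elements, each with a table of $n$-exponential size, and they can be computed in $n$-exponential time. Evaluating a goal requires trying tuples of at most $N$ of them. This gives the upper bound.

For the lower bound, Kobayashi and Ong [2011, Corollary 3.7] prove that it is $n$-EXPTIME-hard to decide whether an alternating trivial automaton accepts the tree of an order-$n$ scheme. The class is closed under complement, so Proposition 5.1 completes the proof. ∎

For each fixed $n$, both problems are thus complete for the same class. The polynomial-time interreducibility therefore extends to instances with existentials and with predicates of order at most $n$.

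## 6 Conclusion and Related Work

Provability in HOMSL($\omega$) can be decided by filling in finite tables, while maintaining that every entry is backed by proofs. The ingredients of this argument are known. Our contribution is to combine them directly on the clauses, so that constructors, predicates and existentials are handled together.

*Higher-order MSL.* The language and its decidability theorem are due to JJR. Like their solved form, $M_D$ depends only on $D$ and its signature, and answers every goal. We have not reproved their results on the rewrite system or its correspondence with intersection types.

*Finite models of MSL.* Teucke, Voigt and Weidenbach [2019] show that a satisfiable first-order MSL Horn clause set with $p$ predicates has a model with at most $2^p$ elements. They derive this from saturation under ordered resolution. Here the construction of the model is itself the decision procedure.

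*HORS model checking.* The closest precedent for our structure is Aehlig [2007], who builds the full type hierarchy over sets of automaton states and proves correctness using continuous normalisation. Salvati and Walukiewicz [2015] use monotone functions over the same base, together with the approximation theorem for Böhm trees. Kobayashi [2013] uses intersection types. These methods apply to HOMSL($\omega$) only after it has been translated into schemes.

*Logical relations.* Definition 3.3 and Lemma 3.4 follow the familiar method for proving computational adequacy, which goes back to Plotkin [1977]. Provability takes the place of evaluation.

*Higher-order Horn clauses.* Ong and Wagner [2019] build models by iterating a non-monotone consequence operator over full function spaces, and control the iteration with a logical relation. Their individuals and function symbols come from a fixed first-order structure, whereas we also compute the interpretation of the constructors. Charalambidis, Nomikos and Rondogiannis [2019] analyse bottom-up evaluation for higher-order Datalog, which has no function symbols. For another case in which full function spaces defeat a simple proof system, see Moss and Icard [2022, §2.4].

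## A Supporting Material for Section 5

We prove Proposition 5.1.

*From schemes to clauses.* This is essentially the translation of [JJR, §5.2]. Take the terminals and nonterminals as constructors, with a predicate $R_q:\iota\to o$ for each state $q$. For each state $q$, rule $F\,\bar y\to t$ and terminal $f$, include the clauses
$$R_q\,t\Rightarrow R_q\,(F\,\bar y)\qquad\text{and}\qquad H_{q,f}\Rightarrow R_q\,(f\,\bar y).$$
Here $H_{q,f}$ is $\bar\delta(q,f)$ with each $(i,q')$ replaced by $R_{q'}\,y_i$.

To turn $H_{q,f}$ into a goal, work from the inside out. Replace each disjunction $H_1\vee\dots\vee H_k$ by an atom $X\,(f\,\bar y)$ with $X$ fresh, and add the clauses $H_j\Rightarrow X\,(f\,\bar y)$. Falsity is the case $k=0$. A closed instance of the new atom is provable exactly when the corresponding instance of some $H_j$ is.

The two displayed families now express precisely (J1) and (J2). By induction on derivations in each direction, $D\vdash R_q\,t$ if and only if $q$ rejects $t$. Take $R_{q_0}\,S$ as the goal.

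*From clauses to schemes.* Add a fresh constant $S:\iota$, a fresh predicate $P_0$ and the clause $G\Rightarrow P_0\,S$. The new clauses entail $P_0\,S$ exactly when the old ones entail $G$. By Theorem 3.6, the same holds for provability.

Next replace each clause with head $P\,y$ by its instances $y:=c\,\bar z$, one for each constructor $c$. This preserves provability, because every closed term of type $\iota$ has the form $c\,\bar u$.

For each constructor $c$, write all the clauses whose heads contain $c$ with the same variables $\bar y$. Let $Q_1\,t_1,\dots,Q_k\,t_k$ list the atoms in their bodies. Make $c$ a nonterminal with the rule
$$c\,\bar y\to\hat c\ t_1\cdots t_k ,$$
where $\hat c$ is a fresh terminal.

The states are the predicates, with $P_0$ initial. Let $\bar\delta(P,\hat c)$ be the disjunction of the bodies of the clauses with head $P\,(c\,\bar y)$, with each atom $Q_j\,t_j$ replaced by $(j,Q_j)$.

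By (J1) and (J2), $P$ rejects $c\,\bar u$ exactly when, for some such clause, $Q_j$ rejects $t_j[\bar u/\bar y]$ for every atom $Q_j\,t_j$ of its body. This is the rule (Res). By induction in each direction, $P$ rejects $t$ if and only if $P\,t$ is provable. In particular, $P_0$ rejects $S$ if and only if $D\vdash G$.

Both translations run in polynomial time and stay within order $n$. ∎
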